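# The Exact Sparsity Threshold of Scaled-Gradient and Other First-Order Methods for Sparse Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thresholding methods are often allowed to keep $s>k$ entries in order to match the best $k$-sparse value of an error metric on $\mathbb R^n$. We determine how large $s/k$ must be. Normalize the restricted strong convexity constant of order $s+k$ to one, and let $1<\ell\le L$ be known bounds on the curvature along $q$-sparse and $s$-sparse directions, respectively. A deterministic thresholding method that puts its gradient weight on $q$ coordinates at a time matches the best $k$-sparse value, up to a geometrically decreasing error, whenever
$$
\frac sk>\ell+\frac{(\ell-1)(L-\ell)}{L-1}.
$$
For $q\ll k\ll n$ this constant is optimal. At any smaller fixed ratio, deterministic first-order methods need $\Omega(n)$ queries on least-squares problems, and randomized ones need $(n/k)^{\Omega(k)}$ queries on convex problems. If only a bound $\kappa$ on the restricted condition number is given, the threshold is exactly $\kappa$, and the best approximation ratio for $k\le s<\kappa k$ is $s/(\kappa k)$. Under the Small-Set Expansion Hypothesis, exceeding this ratio by a constant is NP-hard for least squares.

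**Index Terms.** Gradient scaling, oracle complexity, restricted condition number, sparse signal recovery, thresholding methods.

## I. Introduction

Recovering a sparse vector from linear measurements is commonly posed as
$$
f_k^*:=\min\{f(x):\ x\in\mathbb R^n,\ \|x\|_0\le k\},\tag{1}
$$
where the error metric $f$ is $\frac12\|y-Ax\|_2^2$ or another smooth loss. The problem is NP-hard [2]. It is usually approached by convex relaxation, by greedy selection, or by thresholding methods such as iterative hard thresholding (IHT) [3] and hard thresholding pursuit [4].

Meng and Zhao [1] observe that most thresholding methods search along a scaled gradient $-D\nabla f(x)$. They propose the diagonal scaling that gives weight $1$ to the $q$ largest components and weight $\gamma\in[0,1]$ to the others. Their recovery condition, however, is least restrictive at $\gamma=1$, where nothing is scaled. This leaves open what scaling can gain, and what the best guarantee over all scaling rules is.

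We answer these questions for a standard benchmark: the number $s$ of nonzero entries that a method needs to come arbitrarily close to the value $f_k^*$, or go below it. Rescale $f$ so that its curvature is at least $1$ along $(s+k)$-sparse directions. Suppose that it is at most $\ell$ along $q$-sparse directions and at most $L$ along $s$-sparse ones. Then $L$ plays the role of the restricted condition number $\kappa$. For small $q$, the constant $\ell$ can be far smaller than $L$. The answer is
$$
R=R(\ell,L):=\ell+\frac{(\ell-1)(L-\ell)}{L-1}.\tag{2}
$$

The table compares this with earlier guarantees. The sparsity orders at which the constants are measured vary slightly between papers.

| Method | Sufficient $s/k$ |
|---|---|
| IHT [5] | $O(L^2)$ |
| Greedy selection with replacement [6], [8] ($q\le2$) | $O(\ell^2)$ |
| Optimal thresholding operators [7] | above $2L-1$ |
| Adaptively regularized hard thresholding [8] ($q=2$) | $12\ell+6$ |
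| Regularized IHT [9] | $O(L)$ |
| This paper | above $R$, where $R\le\min\{L,2\ell-1\}$ |

On the negative side, Liu and Barber [7] show that no choice of thresholding operator improves on $2L-1$ within their iteration. Axiotis and Sviridenko [8] conjectured that linear dependence on $\kappa$ is necessary for all efficient algorithms. Lin, Mirrokni and Woodruff [11] recently ruled out $s=O(\kappa^{1-c}k)$ for each fixed $c>0$, under a small-set expansion hypothesis. To our knowledge, no matching constants were known.

Our contributions are as follows.

i) We give a scaled-gradient thresholding algorithm that succeeds, at a linear rate, for every $s>Rk$. For $k\le s\le Rk$ it obtains any fraction below $s/(Rk)$ of the optimal decrease $f(0)-f_k^*$ (Theorem 3).

ii) We prove unconditionally that $R$ is optimal among first-order methods when $k\ll n$ and either $q\ll k$ or $\ell=L$ (Theorem 6). The bound covers deterministic methods on least-squares problems and randomized methods on convex problems.

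iii) For $\ell=L=\kappa$ and least squares, we show that the same limit applies to all polynomial-time algorithms, assuming the Small-Set Expansion Hypothesis and $\mathrm P\ne\mathrm{NP}$ (Theorem 7). This sharpens the barrier $\kappa^{1-c}$ of [11] to exactly $\kappa$.

## II. Algorithms

We write $\|\cdot\|$ for the Euclidean norm and $\mathbf 1$ for the all-ones vector. The vector $v_T$ is $v$ with its entries outside $T$ set to zero, and $\mathcal H_k$ keeps $k$ entries of largest magnitude. Throughout, $1\le k\le s\le n$, $1\le q\le s$, and $1<\ell\le L<\infty$.

The algorithm takes a target fraction $\alpha\in(0,1]$ with $s>\alpha Rk$. The main case is $\alpha=1$. Put
$$
\varepsilon=\frac1{10}\Big(1-\frac{\alpha Rk}{s}\Big),\qquad
\beta=\max\Big\{\frac{L-\ell}{L-1},\ \varepsilon\Big\},\qquad
r=\ell+\beta(\ell-1).
$$
Then $0<\beta<1$ and $r\le(1+\varepsilon)R$, so
$$
\ell\le r\le2\ell,\qquad (\ell-1)\beta^2\le r/2,\qquad \alpha rk\le(1-9\varepsilon)s.\tag{3}
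$$

### A. Search direction

For a scale $t>0$ and $z\in\mathbb R$, let
$$
\psi_t(z)=\tfrac12\big[\ell^2t^2-(\ell t-|z|)_+^2\big],\qquad
\omega_t=\tfrac12(\ell-1)\beta^2t^2 .
$$
Set $\phi_t(z)=\psi_t(z)+\omega_t$ for $z\ne0$, and $\phi_t(0)=0$. The function $\psi_t$ is the minimax concave penalty [12]. It is concave on $[0,\infty)$ and nondecreasing in $t$.

At a point $x$ with gradient $g$, the model of coordinate $i$ is
$$
m_i(z)=g_i(z-x_i)+\tfrac\ell2(z-x_i)^2+\phi_t(z).\tag{4}
$$
It is minimized by $u_i=\mathcal T_t(x_i-g_i/\ell)$, where
$$
\mathcal T_t(v)=
\begin{cases}
0,&|v|\le rt/\ell,\\[2pt]
\operatorname{sign}(v)\min\Big\{|v|,\ \dfrac{\ell(|v|-t)}{\ell-1}\Big\},&|v|>rt/\ell .
\end{cases}
$$
To see this, note that $\frac\ell2(z-v)^2+\psi_t(z)$ is $(\ell-1)$-strongly convex. Its minimizer is the firm threshold [13]
$$
z_0=\operatorname{sign}(v)\min\{|v|,\ \ell(|v|-t)_+/(\ell-1)\}.
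$$
The advantage of $z_0$ over $0$ is at least $(\ell-1)z_0^2/2$, with equality when $|v|\le\ell t$. It therefore exceeds $\omega_t$ exactly when $|z_0|>\beta t$, that is, when $|v|>rt/\ell$. In particular, every nonzero value of $\mathcal T_t$ exceeds $\beta t$ in magnitude.

The *gain* of coordinate $i$ is $\Delta_i=m_i(x_i)-m_i(u_i)\ge0$. With $T=\operatorname{supp}(x)$, choose $\Omega$ to maximize
$$
\Gamma=\sum_{i\in\Omega}\Delta_i\quad\text{subject to}\quad|\Omega|\le q,\quad|\Omega\cup T|\le s.\tag{5}
$$
This requires only sorting. The search direction is $Z(u-x)$, where the diagonal matrix $Z$ has entries $1$ on $\Omega$ and $0$ elsewhere.

These are the weights of [1] with $\gamma=0$, also used in [16]. Coordinates are ranked by gain, as in the Gauss–Southwell rule of [14]. Outside $T$, this agrees with ranking by $|g_i|$.

### B. The SGTC algorithm

Scaled-gradient thresholding with continuation (SGTC) lowers $t$ whenever progress is small, as in homotopy methods [15]. Each iterate is also turned into a candidate output by one gradient step on its support. The candidates are not fed back into the iteration, so the restriction in [7] does not apply to them.

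**Algorithm 1 (SGTC).** Input: $f,k,s,q,\ell,L,\alpha,P$.

1. Set $x=0$ and $t=\sqrt{2/(sr)}\,\|\mathcal H_k(\nabla f(0))\|$. If $t=0$, return $0$.
2. For $p=0,\dots,P$:
   - Set $g=\nabla f(x)$ and $T=\operatorname{supp}(x)$. Record $\hat x^{(p)}=x-g_T/L$.
   - Compute $u$, $Z$ and $\Gamma$ from (4) and (5).
   - If $\Gamma\ge\varepsilon^3qt^2/8$, set $x\leftarrow x+Z(u-x)$ (a *move*).
   - Otherwise, set $t\leftarrow t/\sqrt{1+\varepsilon}$ (a *stall*).
3. Return the candidate $\hat x$ with the smallest value of $f$.

An iteration costs one gradient, one function value and $O(n\log n)$ further operations. Every iterate is $s$-sparse. Since $t$ never increases, every nonzero entry of an iterate satisfies $|x_i|\ge\beta t$.

## III. Theoretical Analysis

We first define the function class and prove a scalar lemma.

**Definition 1.** For given $n,k,s,q$, the class $\mathcal F(\ell,L)$ consists of the differentiable functions $f:\mathbb R^n\to\mathbb R$ such that, for all $x$ and $d$, the remainder $B=f(x+d)-f(x)-\nabla f(x)^\top d$ satisfies

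- (a) $B\le\frac\ell2\|d\|^2$ if $\|d\|_0\le q$;
- (b) $B\le\frac L2\|d\|^2$ if $\|d\|_0\le s$;
- (c) $B\ge\frac12\|d\|^2$ if $\|d\|_0\le s+k$.

A vector $x$ is *$\alpha$-approximate* if it is $s$-sparse and $f(0)-f(x)\ge\alpha\,(f(0)-f_k^*)$.

By (c), the minimum in (1) is attained.

**Lemma 2.** Let $x,g\in\mathbb R$, with $x=0$ or $|x|\ge\beta t$. Let $\Delta$ be the gain of the corresponding model (4). Then:

i) $(1-\varepsilon)\psi_t(x)+gx-\frac12x^2\le\ell\Delta/\varepsilon$;

ii) $\psi_t(x)+\frac12g^2\le\frac12(1+\varepsilon)r^2t^2+2\ell\Delta/\varepsilon$;

iii) if $x\ne0$, then $\psi_t(x)+g^2/(2L)\ge\frac12(1-\varepsilon)rt^2-\Delta/\varepsilon$.

*Proof.* Write $\psi=\psi_t$, and let $m$ be the model. We will use
$$
\tfrac12\big(rt+\sqrt{2\ell\Delta}\big)^2\le\tfrac12(1+\varepsilon)r^2t^2+2\ell\Delta/\varepsilon.\tag{6}
$$

*The case $x=0$.* Part i) is trivial. For ii), suppose that $|g|=rt+\ell\delta$ with $\delta>0$, and take $z=-\operatorname{sign}(g)(\beta t+\delta)$. Concavity gives
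$$
\psi(z)\le\ell\beta t^2-\tfrac12\beta^2t^2+(\ell-\beta)t\delta .
$$
On substituting this into (4), the $t^2$ terms cancel by the definition of $r$. What remains is $m(z)\le-\ell\beta t\delta-\ell\delta^2/2$. Hence $\Delta\ge\ell\delta^2/2$. So $|g|\le rt+\sqrt{2\ell\Delta}$ in all cases, and (6) gives ii).

*The case $x\neq0$.* By symmetry let $x>0$. Put $\psi'=(\ell t-x)_+$ and $e=g+\psi'$. Then
$$
2\psi(x)+\psi'^2=\ell^2t^2.\tag{7}
$$
For every real $\delta\le x$, concavity gives
$$
\Delta\ge m(x)-m(x-\delta)\ge e\delta-\ell\delta^2/2.\tag{8}
$$

For i), take $\delta=\varepsilon x/\ell$ in (8), which gives $ex\le\ell\Delta/\varepsilon+\varepsilon x^2/2$. The left side of i) is then at most
$$
\ell\Delta/\varepsilon+(1-\varepsilon)\big(\psi(x)-\tfrac12x^2\big)-\psi'x .
$$
The claim follows because $\psi(x)-\frac12x^2\le\psi'x$ and $\psi'x\ge0$.

For ii), first suppose $e\le\ell x$. Taking $\delta=e/\ell$ gives $|e|\le\sqrt{2\ell\Delta}$. By (7) and the triangle inequality in $\mathbb R^2$,
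$$
\sqrt{2\psi(x)+g^2}\le\ell t+|e|\le rt+\sqrt{2\ell\Delta},
$$
and (6) applies.

Now suppose $e>\ell x$. By (8) with $\delta=x$,
$$
\Delta':=m(x)-m(0)=\phi_t(x)+gx-\ell x^2/2\ge0 .
$$
The remaining gain $\Delta-\Delta'=m(0)-\min m$ is the gain at the point $0$ with gradient $g'=g-\ell x$. Moreover,
$$
\psi(x)+\tfrac12g^2=\tfrac12g'^2+\ell\Delta'+\psi(x)-\ell\phi_t(x)\le\tfrac12g'^2+\ell\Delta'.
$$
Applying the case $x=0$ to $g'$ proves ii).

For iii), take $\delta=\varepsilon t\le x$ in (8), which gives $te_+\le\Delta/\varepsilon+\varepsilon rt^2/2$. Since $g^2\ge\psi'^2-2\psi'e$ and $0\le\psi'\le Lt$,
$$
\psi(x)+\frac{g^2}{2L}\ge\psi(x)+\frac{\psi'^2}{2L}-te_+ .
$$
By (7) and $L>1$, the sum $\psi(x)+\psi'^2/(2L)$ is nondecreasing in $x$. It is therefore at least its value at $x=\beta t$. The choice of $\beta$ gives $(\ell-\beta)/L\ge1-\beta$, so that value is at least
$$
t^2\Big[\ell\beta-\frac{\beta^2}2+\frac{(\ell-\beta)(1-\beta)}2\Big]=\frac{rt^2}2 .
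$$
This proves iii). ∎

### A. Guarantees for SGTC

**Theorem 3.** Let $f\in\mathcal F(\ell,L)$, $\alpha\in(0,1]$, $s\ge k$ and $s>\alpha Rk$. The output $\hat x$ of Algorithm 1 is $s$-sparse and satisfies
$$
f(0)-f(\hat x)\ge\big(\alpha-3Le^{-\nu P}\big)\big(f(0)-f_k^*\big),\qquad\nu=\frac{\varepsilon^3q}{24\,s\ell}.
$$
In particular, if $s>Rk$ and $\alpha=1$, then
$$
f(\hat x)\le f_k^*+3Le^{-\nu P}\big(f(0)-f_k^*\big).
$$

*Proof.* Let $x^*$ solve (1), with support $S$. Define
$$
f_\alpha=\alpha f_k^*+(1-\alpha)f(0),\qquad
E_t=\tfrac12srt^2,\qquad
V=f(x)+\sum_i\phi_t(x_i)-f_\alpha .
$$
By (3), $s\omega_t\le E_t/2$. The initial value of $E_t$ is $E^0=\|\mathcal H_k(\nabla f(0))\|^2$. Apply (b) at $0$ with $d=-\mathcal H_k(\nabla f(0))/L$, and (c) at $0$ with $d=x^*$. This gives
$$
\frac{E^0}{2L}\le f(0)-f_k^*\le\frac{E^0}2.\tag{9}
$$
If $E^0=0$, then $0$ is optimal, so assume $E^0>0$. By (b), each candidate satisfies
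$$
f(\hat x^{(p)})\le f(x)-\|g_T\|^2/(2L).\tag{10}
$$
We may assume that every candidate has value greater than $f_\alpha$, since otherwise the theorem holds. By (10), so does every iterate at the start of an iteration.

We claim that the following invariant holds at the start of every iteration:
$$
V\le s\omega_t+(1-4\varepsilon)E_t.\tag{11}
$$
It holds initially by (9), because $\varepsilon<1/10$. By (a), a move lowers $V$ by at least $\Gamma$, so moves preserve (11).

Consider a stall. Every subset of $T$ with at most $q$ elements is feasible in (5). Hence
$$
\sum_{i\in T}\Delta_i\le\frac sq\,\Gamma\le\frac{\varepsilon^3E_t}{4r}.\tag{12}
$$

*Step 1: the support is not nearly full.* Suppose that $|T|>(1-\varepsilon)s$. By (10), Lemma 2 iii) and (12),
$$
\begin{aligned}
f(\hat x^{(p)})-f_\alpha
&\le V-\sum_{i\in T}\Big[\omega_t+\psi_t(x_i)+\frac{g_i^2}{2L}\Big]\\
&\le V-(1-\varepsilon)\big[s\omega_t+(1-\varepsilon)E_t\big]+\varepsilon E_t\\
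&\le V-s\omega_t-(1-4\varepsilon)E_t\le0 .
\end{aligned}
$$
This contradicts our assumption. So $s-|T|\ge\varepsilon s$.

*Step 2: comparison with $x^*$.* Let $j=\min\{q,s-|T|\}$, so that $j\ge\varepsilon q$. Every set of at most $j$ indices outside $T$ is feasible in (5). The gains on $S\setminus T$ therefore sum to at most $\max\{1,k/j\}\Gamma\le s\Gamma/(\varepsilon q)$. Together with (12), this gives
$$
\frac{2\ell}\varepsilon\sum_{i\in S\cup T}\Delta_i\le\varepsilon E_t.\tag{13}
$$

Let $w\in\{x^*,0\}$. The vector $x-w$ is $(s+k)$-sparse, so (c) gives
$$
f(x)-f(w)\le\sum_{i\in S\cup T}\Big[g_i(x_i-w_i)-\tfrac12(x_i-w_i)^2\Big].
$$
Where $w_i=0$, apply Lemma 2 i). Where $w_i\ne0$, bound the summand by $g_i^2/2$ and apply Lemma 2 ii). With (13), this yields
$$
f(x)-f(w)+(1-\varepsilon)\sum_i\psi_t(x_i)\le\tfrac12(1+\varepsilon)\|w\|_0\,r^2t^2+\varepsilon E_t .
$$
Average the cases $w=x^*$ and $w=0$ with weights $\alpha$ and $1-\alpha$. By (3),
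$$
f(x)-f_\alpha+(1-\varepsilon)\sum_i\psi_t(x_i)\le\big[(1+\varepsilon)(1-9\varepsilon)+\varepsilon\big]E_t\le(1-\varepsilon)(1-6\varepsilon)E_t .
$$
Since $f(x)>f_\alpha$ and $|T|\le s$, it follows that $V\le s\omega_t+(1-6\varepsilon)E_t$.

*Step 3: lowering the scale.* Replacing $t$ by $t'=t/\sqrt{1+\varepsilon}$ does not increase $V$. Thus, after the stall,
$$
V\le(1+\varepsilon)\big[s\omega_{t'}+(1-6\varepsilon)E_{t'}\big]\le s\omega_{t'}+(1-4\varepsilon)E_{t'} .
$$
This proves (11).

*Step 4: the rate.* The quantity $V$ never increases, and (11) gives $0<V\le\frac32E_t\le\frac32s\ell t^2$. A move therefore multiplies $V$ by at most $1-2\nu$. A stall multiplies $E_t$ by $(1+\varepsilon)^{-1}\le1-2\nu$. At least half of the first $P$ iterations are of one kind. So at the start of iteration $P$,
$$
f(\hat x)-f_\alpha\le V\le\tfrac32E^0e^{-\nu P}.
$$
The left inequality in (9) completes the proof. ∎

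For $q=s$ and $\ell=L=\kappa$, the theorem with $\alpha=1$ requires only $s>\kappa k$. With a fixed relative margin, the error halves every $O(\kappa)$ iterations, which is the same order as for IHT. For $q=1$, it gives signal recovery without any upper restricted isometry bound.

**Corollary 4.** Let the columns of $A$ have norm at most one. Suppose that $\|Ad\|^2\ge\mu\|d\|^2$ for all $(s+k)$-sparse $d$, where $2k/(s+k)\le\mu<1$. Let $y=A\bar x+\eta$ with $\bar x$ being $k$-sparse. Run SGTC on $f(x)=\|y-Ax\|^2/(2\mu)$ with $q=\alpha=1$, $\ell=1/\mu$ and $L=s/\mu$. Then
$$
\|\hat x-\bar x\|\le\frac{2\|\eta\|}{\sqrt\mu}+\frac{\sqrt{3s}}{\mu}\,e^{-\nu P/2}\|y\|.
$$

*Proof.* We have $f\in\mathcal F(\ell,L)$ and $R<2\ell-1\le s/k$. Theorem 3 gives $\|y-A\hat x\|^2\le\|\eta\|^2+3Le^{-\nu P}\|y\|^2$. Now use $\sqrt\mu\,\|\hat x-\bar x\|\le\|y-A\hat x\|+\|\eta\|$. ∎

The improvement from taking $q$ small can be unbounded. If $A^\top A=\frac12(I+\mathbf 1\mathbf 1^\top)$ and $q=1$, then $\ell=2$ and $L=s+1$. Here $s=3k$ suffices, while no $s$ satisfies $s\ge Lk$.

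### B. Optimality among first-order methods

A *first-order method* adaptively chooses points of $\mathbb R^n$, sparse or not, and receives $f$ and $\nabla f$ there. It then outputs an $s$-sparse vector. Its memory and computation are unrestricted. This model includes every rule that computes a scaling matrix from observed values and gradients. For least squares, a pursuit step can be simulated with $s+1$ queries.

Fix $\sigma\ge1$ with $R-\ell<\sigma<R$. For a set $S$ of $k$ indices, put
$$
v=\frac{\mathbf 1_S}{\sqrt k},\qquad b=\frac{L-\ell}{\sigma k},\qquad \lambda=\ell-1+\frac{R-\ell}{\sigma},
$$
$$
G_0=\ell I+b\mathbf 1\mathbf 1^\top,\qquad G_S=G_0-\lambda vv^\top .
$$
Since $0<\lambda<\ell$, the matrix $G_S$ is positive definite. A hidden sparse direction of low curvature also underlies the hardness results of [19]. Here the term $b\mathbf 1\mathbf 1^\top$ is what produces the exact constant.

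**Lemma 5.** If $\|d\|_0\le(\sigma+1)k$, then $d^\top G_Sd\ge\|d\|^2$.

*Proof.* Let $U=\operatorname{supp}(d)$ and $\theta=|U\cap S|/k\in[0,1]$. Let $M=(\ell-1)I+b\mathbf 1\mathbf 1^\top$, acting on $\mathbb R^U$. Put $a=bk/(L-1+bk)$, which is at most $1/2$. We have $\ell-1+b|U|\le L-1+bk$, so the Sherman–Morrison formula gives
$$
v_U^\top M^{-1}v_U=\frac1{\ell-1}\Big(\theta-\frac{bk\theta^2}{\ell-1+b|U|}\Big)\le\frac{\theta-a\theta^2}{\ell-1}\le\frac{1-a}{\ell-1}=\frac1\lambda .
$$
By Cauchy–Schwarz, $\lambda(v^\top d)^2\le d^\top Md$, which is the claim. ∎

**Theorem 6.** Fix $1<\ell\le L$, a ratio $\sigma\ge1$ with $R-\ell<\sigma<R$, and
$$
\alpha>\alpha_0:=1-\frac{R-\sigma}{L}.
$$
There is $c>0$, depending only on these constants, with the following property. Suppose that $k\le s\le\sigma k$ and $k\le cn$, and that either $q\le ck$ or $\ell=L$.

i) For every deterministic first-order method making at most $cn$ queries, there is a least-squares function $f\in\mathcal F(\ell,L)$ on which its output is not $\alpha$-approximate.

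ii) For every randomized first-order method making at most $N$ queries, there is a strongly convex $f\in\mathcal F(\ell,L)$ on which its output is $\alpha$-approximate with probability at most $(N+1)(k/n)^{ck}$.

Since $\alpha_0<1$, every fixed ratio $s/k<R$ forces the loss of a constant fraction of the optimal decrease. Part i) uses a resisting oracle in the sense of [17]. Part ii) hides a set, as in [18].

*Proof.* Choose $\xi\in(0,1)$ such that $(\alpha_0+2\sigma\xi)/(1-\xi)<\alpha$, and put $\zeta=\xi(\ell-1)/(6\ell)$. Define
$$
f_h(x)=\frac{1-\xi}2\big[x^\top G_0x-\lambda h(x)^2\big]+\frac{\xi(1+\ell)}4\|x\|^2-\mathbf 1^\top x+\frac n{2\xi}.
$$
Write $f_0$ for the case $h\equiv0$. It does not depend on $S$. We use two other choices of $h$:
$$
h(x)=\tilde v^\top x\ \text{ with }\|\tilde v-v\|\le\zeta,\qquad\text{or}\qquad h(x)=(v^\top x-\zeta\|x\|)_+ .\tag{14}
$$
In both cases, $f_h$ and $f_0$ have the same value and gradient wherever $h=0$.

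*Step 1: $f_h$ belongs to the class.* For the first choice, the Hessian $H$ of $h^2/2$ is $\tilde v\tilde v^\top$. For the second, $h^2/2$ is continuously differentiable and vanishes outside the open convex cone $\{h>0\}$. Inside this cone, with $\bar x=x/\|x\|$,
$$
H=(v-\zeta\bar x)(v-\zeta\bar x)^\top-\frac{\zeta h(x)}{\|x\|}\big(I-\bar x\bar x^\top\big).
$$
In both cases,
$$
-\zeta I\preceq H\preceq vv^\top+3\zeta I .
$$
The zero matrix satisfies the same bounds. A line meets the cone in an interval, so the bounds can be integrated along any segment.

Recall that $3\ell\zeta=\xi(\ell-1)/2$ and $\lambda<\ell$. Along a $j$-sparse unit direction, the second derivative of $f_h$ is therefore at most
$$
(1-\xi)(\ell+bj+\ell\zeta)+\tfrac12\xi(1+\ell)\le\ell+bj-2\ell\zeta .
$$
Since $bs\le L-\ell$, this gives (b). It also gives (a) if $\ell=L$, or if $q\le ck$ and $c\le2\ell\zeta/L$.

By Lemma 5, the second derivative along an $(s+k)$-sparse unit direction is at least
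$$
(1-\xi)-3\ell\zeta+\tfrac12\xi(1+\ell)=1,
$$
which gives (c). Along any unit direction it is at least $\xi$, because $G_S\succeq0$. So $f_h\in\mathcal F(\ell,L)$ and $f_h$ is $\xi$-strongly convex. Since $\nabla f_h(0)=-\mathbf 1$, it is also nonnegative.

*Step 2: a vector with $h(x)=0$ is not $\alpha$-approximate.* Let $x$ be $s$-sparse with $h(x)=0$, and put $z=\mathbf 1^\top x$. Then $\|x\|^2\ge z^2/(\sigma k)$, so
$$
f_h(0)-f_h(x)\le z-\frac{(1-\xi)L}{2\sigma k}z^2\le\frac{\sigma k}{2(1-\xi)L}.\tag{15}
$$
On the other hand, $v^\top G_Sv=\ell+bk-\lambda=\alpha_0L/\sigma$, and $h(\tau v)\ge(1-\zeta)\tau$ for $\tau\ge0$. Hence
$$
f_h(0)-f_h(\tau v)\ge\tau\sqrt k-\frac{\tau^2L}2\Big(\frac{\alpha_0}\sigma+2\xi\Big).
$$
The vector $\tau v$ is $k$-sparse. Maximizing over $\tau$ shows that the optimal decrease is at least
$$
\frac{\sigma k}{2L(\alpha_0+2\sigma\xi)}.\tag{16}
$$
By the choice of $\xi$, the ratio of the bound in (15) to (16) is less than $\alpha$.

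*Step 3: proof of i).* Run the method on $f_0$. Let $\Pi$ be the orthogonal projection onto the span of its queries and its output. Its rank is at most $cn+1$. For a uniformly random $S$,
$$
\mathbb E\,vv^\top\preceq\frac1nI+\frac k{n^2}\mathbf 1\mathbf 1^\top,\qquad\text{so}\qquad\mathbb E\|\Pi v\|^2\le\frac{cn+1+k}n\le3c .
$$
If $c\le\zeta^2/3$, some $S$ has $\|\Pi v\|\le\zeta$. Take $\tilde v=v-\Pi v$ in (14). Then $h$ vanishes at all queries and at the output. The method therefore behaves on $f_h$ exactly as on $f_0$, and it fails by Step 2. Finally, $f_h$ is a nonnegative quadratic with positive definite Hessian, so it has the form $\frac12\|y-Ax\|^2$.

*Step 4: proof of ii).* Use the second choice in (14), with $S$ uniformly random. Fix a unit vector $x$, and let $J=\{i:|x_i|>\zeta/(2\sqrt k)\}$. Then $|J|\le4k/\zeta^2$ and
$$
v^\top x\le\zeta/2+\sqrt{|S\cap J|/k}.
$$
So $h(x)>0$ implies $|S\cap J|\ge j:=\lceil\zeta^2k/4\rceil$. If $c\le\min\{\zeta^2/8,(\zeta^4/(16e))^2\}$, this event has probability at most
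$$
\binom{|J|}j\Big(\frac kn\Big)^j\le\Big(\frac{16ek}{\zeta^4n}\Big)^j\le\Big(\frac kn\Big)^{j/2}\le\Big(\frac kn\Big)^{ck}.
$$
By homogeneity, the same bound holds for every fixed $x$.

Now condition on the method's random bits. Its queries and its output on $f_0$ do not depend on $S$. With probability at least $1-(N+1)(k/n)^{ck}$, the function $h$ vanishes at all of them. In that event the run on $f_h$ is identical, and it fails by Step 2. Averaging over the random bits and choosing the worst $S$ proves ii). ∎

For $\ell=L=\kappa$ we have $R=\kappa$ and $\alpha_0=\sigma/\kappa$. Theorems 3 and 6 then match at every fixed ratio $s/k\ge1$, with $k\ll n$: the supremum of the attainable approximation ratios is $\min\{1,s/(\kappa k)\}$.

### C. Hardness for least squares

Some scalings, such as Newton-type ones, use the entire matrix $A$. To cover them we reduce from small-set expansion, an idea introduced for this problem in [11].

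Let $W$ be the normalized adjacency matrix of a regular graph on $n$ vertices. It is symmetric, nonnegative and rational, with unit row sums. The *Small-Set Expansion Hypothesis* [20] asserts that for every $\vartheta>0$ there is $\delta>0$ such that, with $k=\delta n$, it is NP-hard to distinguish the following cases:

- **Yes:** some set $S$ of size $k$ has $\mathbf 1_S^\top W\mathbf 1_S\ge(1-\vartheta)k$.
- **No:** every set $S$ of size $k$ has $\mathbf 1_S^\top W\mathbf 1_S\le\vartheta k$.

**Theorem 7.** Assume the Small-Set Expansion Hypothesis. Fix rational constants $1\le\sigma<\kappa$ and $\sigma/\kappa<\alpha\le1$. Given $k$ and rational $A,y$ with $I\preceq A^\top A\preceq\kappa I$, it is NP-hard to find an $\alpha$-approximate vector with $s=\lfloor\sigma k\rfloor$ for $f(x)=\frac12\|y-Ax\|^2$.

*Proof.* We may assume $k\ge2$. Set
$$
f(x)=\frac12\|x-\mathbf 1\|^2+\frac{\kappa-1}2\sum_{i<j}(W^2)_{ij}(x_i-x_j)^2 .
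$$
A nonnegative rational $a/a'$ is a sum of polynomially many rational squares, obtained from the binary expansion of $aa'$. So rational $A$ and $y$ representing $f$ can be constructed in polynomial time. The Hessian is $G=\kappa I-(\kappa-1)W^2$, which satisfies $I\preceq G\preceq\kappa I$. Also,
$$
f(0)-f(x)=\mathbf 1^\top x-\tfrac12x^\top Gx .
$$

In the Yes case, Cauchy–Schwarz gives $\|W\mathbf 1_S\|^2\ge(1-2\vartheta)k$. Hence $\mathbf 1_S^\top G\mathbf 1_S\le(1+2\kappa\vartheta)k$. Optimizing over multiples of $\mathbf 1_S$ gives
$$
f(0)-f_k^*\ge\frac k{2(1+2\kappa\vartheta)}.\tag{17}
$$

In the No case, let $|T|\le\sigma k$ and $z=W\mathbf 1_T$. The entries of $z$ lie in $[0,1]$ and sum to at most $\kappa k$. Put $k'=\lfloor k/2\rfloor\ge k/3$. Any two sets $U,U'$ of size at most $k'$ lie in a common set of size $k$, so $\mathbf 1_U^\top W\mathbf 1_{U'}\le\vartheta k$.

Split $T$ into at most $4\kappa$ sets of size at most $k'$. It follows that the $k'$ largest entries of $z$ sum to at most $4\kappa\vartheta k$. Every other entry is then at most $12\kappa\vartheta$. Therefore $\|z\|^2\le16\kappa^2\vartheta k$.

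Let $M$ be the principal submatrix of $W^2$ on $T$. It is nonnegative with row sums at most one, so $\mathbf 1^\top M^j\mathbf 1\le\mathbf 1^\top M\mathbf 1=\|z\|^2$ for all $j\ge1$. For every $x$ supported on $T$, the Neumann series gives
$$
f(0)-f(x)\le\tfrac12\mathbf 1^\top(G_{TT})^{-1}\mathbf 1=\frac1{2\kappa}\sum_{j\ge0}\Big(1-\frac1\kappa\Big)^j\mathbf 1^\top M^j\mathbf 1\le\frac k2\Big(\frac\sigma\kappa+16\kappa^2\vartheta\Big).\tag{18}
$$

Choose $\vartheta$ so small that $\alpha/(1+2\kappa\vartheta)>\sigma/\kappa+16\kappa^2\vartheta$. By (17) and (18), the value of $f$ at any $\alpha$-approximate vector distinguishes the two cases. ∎

## IV. Summary

Under known restricted curvature bounds, a scaled-gradient thresholding method matches the best $k$-sparse value at a linear rate as soon as $s/k>R(\ell,L)$. For $q\ll k\ll n$, no first-order method can lower this constant within the query budgets of Theorem 6. Concentrating the gradient weight on few coordinates thus improves the guarantee from $L$ to $R<2\ell-1$. A positive weight on the remaining components cannot improve it further in the worst case, although it may affect speed.

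These sharpness results concern the value of the error metric. We do not claim that the recovery condition of Corollary 4 is sharp. For least squares with full access to $A$, we have proved a matching barrier only for $\ell=L$, and it is conditional.
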